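\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\R}{\mathbb R}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\sr}{{}^sr}
\newcommand{\nls}[1]{|\nabla #1|_{\rho}^{\diamond}}
\newcommand{\uss}[1]{\overline{|\nabla #1|}{}^{\diamond}(\bx,\by)}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Error Bounds and Metric Subregularity: a Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short self-contained proof is given of Kruger's theorem that the error bound modulus of a function of two variables on complete metric spaces equals its uniform strict slope.
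The proof rests on one inequality, which defines an inexact proximal sequence.
Summing the inequality shows that the sequence converges, and passing to the limit in it gives the slope estimate.
No variational principle is invoked, and lower semicontinuity is used at a single point.
The corresponding formula for metric subregularity follows.

\medskip\noindent
\textbf{Keywords:} error bounds; slope; metric subregularity; proximal iteration

\noindent
\textbf{AMS Subject Classification:} 49J52; 49J53; 54E50
\end{abstract}

\section{Introduction}

The purpose of this note is to prove the main result of Kruger \cite[Theorem~4.1]{Kru15} directly from the definitions, under its original assumptions.
That result identifies the \emph{error bound modulus} of a function of two variables with its \emph{uniform strict slope}.
The sufficient criteria for error bounds and \emph{metric subregularity} in \cite[Sections~4 and~5]{Kru15} are derived from it.

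A function $f$ on a metric space with $f(\bx)=0$ has a local error bound at $\bx$ when, near $\bx$, the distance to the set $\{f\le0\}$ is at most a constant multiple of $\max\{f,0\}$.
For criteria in terms of slopes, see Ioffe \cite{Iof00}, Az\'e and Corvellec \cite{AzeCor04}, and Fabian, Henrion, Kruger and Outrata \cite{FHKO10,FHKO12}.
The second variable in \cite{Kru15} allows the same theory to cover set-valued mappings.

The shortest earlier argument known to us is that of Cuong and Kruger \cite[Proposition~3.1, Theorem~3.2 and Corollary~3.5]{CuoKru22}, written for a function of one variable which is lower semicontinuous on the whole space.
Like the proof in \cite{Kru15}, it leaves the main step to the Ekeland variational principle \cite{Eke74}.
A complete proof of the theorem along these lines has three layers.
One proves the principle, usually by means of a partial order and a nested sequence of closed descent sets; cf.\ \cite{Eke79}.
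One applies it on a closed set where the function is lower semicontinuous.
Since the slope is nonlocal, one then treats separately the points outside that set.

Below, the three layers are replaced by one sequence, each term of which approximately minimizes, over the \emph{whole} space, the positive part of the function plus a multiple of the distance to the previous term.
Such a sequence always exists, and its definition already contains the comparison with all points that the nonlocal slope requires.

The iteration itself is not new.
Inexact proximal steps with a distance-like cost, and their connection with the Ekeland principle, appear in Attouch and Soubeyran \cite{AttSou11}.
Stability properties were characterized through iteration schemes by Klatte and Kummer \cite{KlaKum09} and by Klatte, Kruger and Kummer \cite{KKK12}.
Another order-free tool, which works with sets of admissible moves, is the long orbit or empty value principle; see Ivanov, Kamburova and Zlateva \cite{IKZ24}.
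Our contribution is the observation that the unconstrained iteration proves the theorem outright, including its localization.

We keep the notation of \cite{Kru15}.
All metrics are written $d$, and $B_r(x)$ is a closed ball.
We put $\R_\infty:=\R\cup\{+\infty\}$, $t_+:=\max\{t,0\}$ and $f_+:=\max\{f,0\}$.
An infimum over the empty set and a fraction with zero denominator both equal $+\infty$.

Section~\ref{S2} contains the definitions.
The whole proof of the theorem is in Subsection~\ref{S31}, and the rest of Section~\ref{S3} discusses other product metrics and the Ekeland principle.
Section~\ref{S4} treats set-valued mappings.

\section{Error Bounds and Slopes}\label{S2}

Let $X$ and $Y$ be metric spaces, and let $f:X\times Y\to\R_\infty$ satisfy $f(\bx,\by)=0$ and the two standing conditions of \cite{Kru15}:
\begin{itemize}
\item[(P1)] $f(x,y)>0$ whenever $y\ne\by$;
\item[(P2)] $\displaystyle\liminf_{f(x,y)\downarrow0}\frac{f(x,y)}{d(y,\by)}>0$.
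\end{itemize}
Together they provide a number $c>0$, fixed from now on, such that
\begin{equation}\label{c}
c\,d(y,\by)\le f_+(x,y)\quad\text{whenever } f(x,y)<c.
\end{equation}
Indeed, (P2) gives this for $0<f(x,y)<c$ when $c$ is small, and (P1) gives it for $f(x,y)\le0$.

\subsection{Error bounds}

Set
\[
S:=\{x\in X\mid f(x,y)\le0\text{ for some }y\in Y\}=\{x\in X\mid f(x,\by)\le0\}.
\]
The two sets agree by (P1), and $\bx\in S$.
The \emph{error bound modulus} is
\begin{equation}\label{Er}
\Er f(\bx,\by):=\liminf_{\substack{x\to\bx\\ f(x,y)>0}}\frac{f(x,y)}{d(x,S)}.
\end{equation}
It is the supremum of those $\tau\ge0$ for which $\tau d(x,S)\le f_+(x,y)$ for all $x$ near $\bx$ and all $y\in Y$.

\subsection{Nonlocal slopes}

For $\rho>0$, the metric
\[
d_\rho((x,y),(u,v)):=\max\{d(x,u),\rho\,d(y,v)\}
\]
induces the product topology on $X\times Y$, and it is complete when $X$ and $Y$ are.
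Put
\[
\Omega_\rho:=\{(x,y)\in X\times Y\mid d(x,\bx)<\rho,\ 0<f(x,y)<\rho\}.
\]
The \emph{nonlocal $\rho$-slope} at a point $z\in X\times Y$ with $f(z)<\infty$ and the \emph{uniform strict slope} are
\begin{gather}
\nls{f}(z):=\sup_{w\ne z}\frac{[f(z)-f_+(w)]_+}{d_\rho(z,w)},\label{nls}\\
\uss{f}:=\lim_{\rho\downarrow0}\ \inf_{z\in\Omega_\rho}\nls{f}(z).\label{uss}
\end{gather}
The limit exists in $[0,+\infty]$, because both $\Omega_\rho$ and $d_\rho$ shrink as $\rho$ decreases.

\section{Error Bound Criterion for Functions of Two Variables}\label{S3}

\subsection{Nonlocal slope characterization}\label{S31}

The following statement is \cite[Theorem~4.1]{Kru15}.

\begin{theorem}\label{T}
\begin{enumerate}
\item $\Er f(\bx,\by)\le\uss{f}$.
\item Equality holds if $X$ and $Y$ are complete and $f_+$ is lower semicontinuous near $(\bx,\by)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<\ga<\Er f(\bx,\by)$; if there is no such $\ga$, there is nothing to prove.
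By \eqref{Er} and \eqref{c}, for all small $\rho$, every $z=(x,y)\in\Omega_\rho$ satisfies
\[
\ga\,d(x,S)<f(z)\quad\text{and}\quad\ga\rho\,d(y,\by)<f(z).
\]
So $\ga\,d_\rho(z,w)<f(z)$ for some $w\in S\times\{\by\}$.
As $f_+(w)=0$, we get $\nls{f}(z)>\ga$.
Hence $\uss{f}\ge\ga$.

(ii) By (i), we may assume that $\Er f(\bx,\by)$ is finite.
Let $\ga>\Er f(\bx,\by)$, and let $\rho\in(0,c)$ be any number so small that $f_+$ is lower semicontinuous at each point of $B_\rho(\bx)\times B_{\rho/c}(\by)$.
It suffices to find $z\in\Omega_\rho$ with $\nls{f}(z)\le\ga$.

By \eqref{Er}, and since $\bx\in S$, there is a point $z_0=(x_0,y_0)$ with
\[
d(x_0,\bx)<\rho/2\quad\text{and}\quad f_+(z_0)<\ga\,d(x_0,S)<\rho.
\]
Choose numbers $\eps_n>0$ with $\al:=f_+(z_0)+\sum_{n\ge0}\eps_n<\ga\,d(x_0,S)$.
Given $z_n=(x_n,y_n)$, the nonnegative function $f_++\ga\,d_\rho(\cdot,z_n)$ has a finite infimum, so we can choose $z_{n+1}$ such that
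\begin{equation}\label{prox}
f_+(z_{n+1})+\ga\,d_\rho(z_{n+1},z_n)\le f_+(w)+\ga\,d_\rho(w,z_n)+\eps_n
\quad\text{for all } w\in X\times Y.
\end{equation}
Taking $w=z_n$ in \eqref{prox} and summing, we obtain
\[
f_+(z_n)+\ga\sum_{k<n}d_\rho(z_{k+1},z_k)\le\al\quad\text{for all } n.
\]
Thus $(z_n)$ is a Cauchy sequence, and its limit $z=(x,y)$ satisfies
\[
d(x,x_0)\le\al/\ga<d(x_0,S)\le d(x_0,\bx)<\rho/2.
\]
Consequently $x\notin S$, $f(z)>0$ and $d(x,\bx)<\rho$.
Since $f_+(z_n)\le\al<\rho<c$, condition \eqref{c} places every $y_n$, and hence $y$, in $B_{\rho/c}(\by)$.
So $f_+$ is lower semicontinuous at $z$, and
\[
f(z)\le\liminf_{n\to\infty}f_+(z_n)\le\al<\rho.
\]
Therefore $z\in\Omega_\rho$.
Letting $n\to\infty$ in \eqref{prox} gives $f(z)\le f_+(w)+\ga\,d_\rho(w,z)$ for all $w\in X\times Y$, that is, $\nls{f}(z)\le\ga$.
\end{proof}

The argument for (i) is that of \cite{Kru15}; the simplification concerns (ii).
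When $Y$ is a single point, Theorem~\ref{T} becomes the one-variable formula; cf.\ \cite[Theorem~1]{FHKO12}, \cite[Theorem~2.2]{Kru15}, \cite[Corollary~3.5]{CuoKru22}.

\begin{remark}
The values $f_+(z_n)$ need not decrease: the strict inequality $f_+(z_0)<\ga\,d(x_0,S)$ leaves room for all the errors $\eps_n$.
For this reason $z_{n+1}$ does not have to be taken from a descent set, and no such sets have to be shown to be closed, nested or shrinking.
Nor does $f_+$ have to be restricted to a ball, since lower semicontinuity enters only after the limit has been located.
\end{remark}

\subsection{Admissible metrics}

As in \cite{Kru15}, metrics $d'_\rho$ $(\rho>0)$ on $X\times Y$ are called \emph{admissible} if
\[
d_\rho((x,y),(u,v))\le d'_\rho((x,y),(u,v))\le d(x,u)+\rho\,d(y,v).
\]
Theorem~\ref{T} holds for all such metrics, by the following comparison.

\begin{proposition}\label{P1}
The limit \eqref{uss} is unchanged if $d_\rho$ is replaced in \eqref{nls} by admissible metrics $d'_\rho$.
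\end{proposition}

\begin{proof}
Let $\sigma(\rho)$ and $\sigma'(\rho)$ be the infima in \eqref{uss} computed with $d_\rho$ and $d'_\rho$, respectively.
For $0<\rho<1$, we have $\Omega_{\rho^2}\subset\Omega_\rho$ and $d_{\rho^2}\le d'_{\rho^2}\le(1+\rho)d_\rho$.
Hence
\[
(1+\rho)^{-1}\sigma(\rho)\le\sigma'(\rho^2)\le\sigma(\rho^2).
\]
Now let $\rho\downarrow0$.
\end{proof}

This contains \cite[Proposition~4.2]{Kru15}.
In the remark after that proposition, the invariance of the slope is obtained under completeness and lower semicontinuity; neither is needed here.
A similar passage from $\rho$ to $\rho^2$ occurs in \cite[Theorem~3.3]{Kru15}.

\subsection{Relation to the Ekeland principle}

The next proposition is not used elsewhere in this note.
It shows that any proof of Theorem~\ref{T} from first principles in effect proves the Ekeland principle as well.
Thus a proof which cites the principle cites the essential part of the theorem.

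\begin{proposition}\label{P2}
Theorem~\ref{T}\textup{(ii)}, with $Y$ a single point, implies the following assertion.
If $M$ is a complete metric space, $g:M\to[0,+\infty]$ is lower semicontinuous, $g(v)<\infty$ and $\ga>0$, then some $a\in M$ satisfies
\[
g(a)+\ga\,d(a,v)\le g(v)\quad\text{and}\quad g(a)\le g(b)+\ga\,d(a,b)\ \text{ for all } b\in M.
\]
\end{proposition}

\begin{proof}
The set $K:=\{a\in M\mid g(a)+\ga\,d(a,v)\le g(v)\}$ is closed, bounded and contains $v$.
Fix $R>\max\{\operatorname{diam}K,(1+g(v))/\ga\}$.
Define a metric on the disjoint union $X:=\{\bx\}\cup((0,1]\times K)$ by
\[
d((t,a),\bx):=Rt,\qquad
d((t,a),(s,b)):=
\begin{cases}
t\,d(a,b)&\text{if } s=t,\\
R(t+s)&\text{if } s\ne t.
\end{cases}
\]
A Cauchy sequence either tends to $\bx$ or eventually stays in one of the open sets $\{t\}\times K$, so $X$ is complete.
The function given by $f(\bx):=0$ and $f(t,a):=t(1+g(a))$ is lower semicontinuous, and $S=\{\bx\}$.
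The points $(t,v)$ show that its error bound modulus is at most $(1+g(v))/R<\ga$.

By the theorem, the nonlocal slope is less than $\ga$ at some point $(t,a)$.
Comparing with the points $(t,b)$ gives $g(a)\le g(b)+\ga\,d(a,b)$ for $b\in K$.
For $b\notin K$, the same inequality follows from $g(a)+\ga\,d(a,v)\le g(v)<g(b)+\ga\,d(b,v)$.
\end{proof}

Subtracting the infimum from a function bounded below and taking $\ga=\eps/\lambda$ gives the principle as stated in \cite[Lemma~1.1]{Kru15}.

\section{Metric Subregularity}\label{S4}

\subsection{Definitions}

Let $F:X\rightrightarrows Y$ be a set-valued mapping with graph $\gph F$, and let $(\bx,\by)\in\gph F$.
The mapping is \emph{metrically subregular} at $(\bx,\by)$ when the modulus
\[
\sr[F](\bx,\by):=\liminf_{\substack{x\to\bx\\ x\notin F^{-1}(\by)}}\frac{d(\by,F(x))}{d(x,F^{-1}(\by))}
\]
is positive.
Its nonlocal $\rho$-slope at $(x,y)\in\gph F$ and its uniform strict slope are
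\begin{gather}
\nls{F}(x,y):=\sup_{(u,v)\in\gph F\setminus\{(x,y)\}}
\frac{[d(y,\by)-d(v,\by)]_+}{d_\rho((x,y),(u,v))},\notag\\
\uss{F}:=\lim_{\rho\downarrow0}\
\inf_{\substack{d(x,\bx)<\rho,\ d(y,\by)<\rho\\ (x,y)\in\gph F,\ x\notin F^{-1}(\by)}}\nls{F}(x,y).\label{ussF}
\end{gather}

\subsection{Criterion of metric subregularity}

We recover \cite[Theorem~5.6]{Kru15}.

\begin{corollary}
\begin{enumerate}
\item $\sr[F](\bx,\by)\le\uss{F}$.
\item Equality holds if $X$ and $Y$ are complete and the intersection of $\gph F$ with some closed neighbourhood of $(\bx,\by)$ is closed.
\end{enumerate}
\end{corollary}

\begin{proof}
As in \cite{Kru15}, let $f(x,y):=d(y,\by)$ on $\gph F$ and $f:=+\infty$ elsewhere.
Then (P1) and (P2) hold, $S=F^{-1}(\by)$, $\Er f(\bx,\by)=\sr[F](\bx,\by)$, and $\nls{f}=\nls{F}$ on $\gph F$.
The infimum in \eqref{ussF} is taken over the set $\{(x,y)\in\Omega_\rho\mid x\notin S\}$.
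Hence $\uss{f}\le\uss{F}$, and (i) follows from Theorem~\ref{T}(i).

Under the assumptions of (ii), $f$ is lower semicontinuous near $(\bx,\by)$.
For every $\ga>\sr[F](\bx,\by)$ and all small $\rho$, the proof of Theorem~\ref{T}(ii) produces a point $(x,y)\in\Omega_\rho$ with $x\notin S$ and $\nls{F}(x,y)\le\ga$.
Thus $\uss{F}\le\sr[F](\bx,\by)$.
\end{proof}

\end{document}
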